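# The Feedback Cost of Loss Limited Private Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repeaterless limit $-\ln(1-\eta)$ of a pure-loss channel of transmissivity $\eta$ presupposes a feedback link of unlimited capacity. We replace that link by an arbitrary finite-alphabet memoryless link of capacity $R$ per optical mode, on which Eve hears what Alice hears or a noisier copy of it. We determine the resulting private capacity to within universal constant factors, for all $0<\eta<1$ and $R>0$. The input power is unconstrained, forward public communication is free, and the number of rounds is arbitrary.

For public feedback at high loss, a fixed positive fraction of the repeaterless limit is attainable if and only if $R=\Omega(\eta\ln(1/\eta))$. At such rates, the feedback spent per secret bit therefore grows at least linearly with the length of the fiber. When $R$ is far below this scale we obtain the capacity to first order. Noise in Eve's copy of the feedback enters our bounds only through the secrecy capacity of the link. The converse rests on an operator inequality for the beam splitter and on a normalization argument that uses half of Eve's light.

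## I. Introduction

The private capacity of a lossy optical channel is known at two extremes. Without feedback it vanishes for transmissivity $\eta\le 1/2$. With unlimited public discussion it equals $-\ln(1-\eta)$ [2]–[5], and its value under a photon number constraint has recently been found as well [6], [7]. (Logarithms are natural throughout.) Beyond 3 dB of loss, then, all privacy is owed to the feedback. These results do not say how much feedback is needed.

Ding and Guha [1] pointed out that a noiseless continuous-variable feedback link is unphysical. They showed that it makes the model fragile: a little noise on Eve's copy of the feedback gives a rate that diverges with the input power. They expected this effect to disappear once Alice's copy is noisy too.

Here we analyze the model with noise on both copies. Let $R$ be the capacity of the feedback link and $S$ its secrecy capacity, both per optical mode. For $\eta\le1/4$, our main theorem says that the private capacity is, up to universal constant factors,

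$$
S+\eta\,\lambda\ln\Big(1+\frac1\lambda\Big),\qquad \lambda=\frac{R}{\eta\ln(1/\eta)} .
$$

This confirms the expectation of [1] for finite-alphabet links. It also shows that the familiar scaling of the rate with $\eta$ is conditional on the feedback. For example, a public link of capacity $R=\eta$ supports only

$$
(1+o(1))\,\eta\,\frac{\ln\ln(1/\eta)}{\ln(1/\eta)}
$$

secret nats per mode as $\eta\to0$, whatever power and quantum processing Alice and Bob use.

Limited public discussion and limited secure feedback have been studied for classical sources and channels [9]–[11]. The closest quantum results are the recent exponential strong converses for private communication over finite-dimensional channels [12]–[14] and the strong converse for the quantum capacity of the pure-loss channel [15].

An exponential strong converse can be applied to limited feedback by guessing the feedback string, which succeeds with probability $e^{-nR}$ over $n$ modes. Our first upper bound is of this kind and contains an additive term $R$. At the critical scale, however, that term exceeds the entire repeaterless limit by a factor $\ln(1/\eta)$. The main step of this paper is to remove it.

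Several ingredients are borrowed. Exchange symmetry and approximation of the projector onto a channel's range occur in the strong converse literature [12], [13], as does the dark mode of the beam splitter [15]. Our operator inequality is a relative of the reduction criterion [16]. Eve's beam is also halved in [2], where this serves to bound the squashed entanglement. The protocols combine hashing [17] with selection of favorable signals in the manner of advantage distillation [18].

## II. Main Result

Alice wants to send Bob a uniformly distributed message $M\in\{1,\dots,K\}$ using $n$ modes of a pure-loss channel. The channel acts on coherent states as

$$
|\alpha\rangle_A\mapsto|\sqrt\eta\,\alpha\rangle_B\,|\sqrt{1-\eta}\,\alpha\rangle_E ,
$$

and Eve keeps $E$. We write $t=\eta/(1-\eta)$ for the ratio of Bob's share to Eve's. There is no energy constraint. Alice may also send any amount of public classical information.

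Bob can reply only through $\lfloor\kappa n\rfloor$ uses of a memoryless *link* $T(y,z|x)$ with finite alphabets. He inputs $X$, Alice receives $Y$, and Eve receives $Z$, where $X\to Y\to Z$ is a Markov chain. Put

$$
R=\kappa\max_{p_X}I(X;Y),\qquad S=\kappa\max_{p_X}I(X;Y|Z),
$$

so that $0\le S\le R$. The link is *public* if $Z=Y$, in which case $S=0$.

Alice and Bob start in a product state and have unrestricted quantum memories. They may interleave the three kinds of transmission in any prearranged order, with finitely many rounds for each $n$ and arbitrary local operations in between. Forward messages take countably many values.

A rate $\lim n^{-1}\ln K$ is achievable if Bob's error probability and $\|\rho_{M\mathcal E}-\rho_M\otimes\rho_{\mathcal E}\|_1$ both vanish, where $\mathcal E$ is everything Eve holds. The private capacity $P$ is the supremum of achievable rates. By continuity of conditional entropy [20], this privacy criterion implies the criterion $I(M;\mathcal E)=o(n)$ of [1]. The converse that we prove uses only the latter.

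For $\eta<1/2$ define

$$
\delta=\ln\frac{1-\eta}{\eta},\qquad R_0=\eta(1-2\eta)\,\delta ,
$$

and for $\eta\ge1/2$ let $R_0=0$. With $\ln^+t=\max\{\ln t,0\}$, set

$$
\Psi(\eta,R)=
\begin{cases}
\dfrac R\delta\ln\dfrac{2R_0}{R}, & 0<R\le R_0,\\[2mm]
\ln^+t+\min\{\eta,\sqrt R\}, & R>R_0 .
\end{cases}
$$

**Theorem 1.** *For every $0<\eta<1$ and every link with $R>0$,*

$$
\max\Big\{S,\ \frac{\Psi(\eta,R)}{17}\Big\}\le P\le S+31\,\Psi(\eta,R).
$$

In particular, for public links and $\eta\to0$, we have $P=\Omega(\eta)$ if and only if $R=\Omega(\eta\ln(1/\eta))$. At exactly 3 dB, public feedback gives $P=\Theta(\min\{1,\sqrt R\})$. The constants improve in the limiting regimes.

**Theorem 2.** *Suppose that the link is public.*

*(a) If $\eta\to0$ and $R/(\eta\ln(1/\eta))\to\lambda\in(0,\infty)$, then*

$$
\lambda\ln\Big(1+\frac1\lambda\Big)\le\liminf\frac P\eta\le\limsup\frac P\eta\le
\begin{cases}\lambda\ln(4e^2/\lambda),&\lambda\le1/5,\\ 1,&\lambda>1/5.\end{cases}
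$$

*The outer expressions differ by a factor less than $3$. Their ratio tends to $1$ both as $\lambda\to0$ and as $\lambda\to\infty$.*

*(b) As $r=R_0/R\to\infty$, uniformly over $0<\eta<1/2$ and over public links,*

$$
P=\frac R\delta\,\ln r\,\Big(1+O\big((\ln r)^{-1/2}\big)\Big).
$$

Both theorems follow from the next two propositions by choosing parameters, which is done in the Appendix. Let $g(N)=(N+1)\ln(N+1)-N\ln N$.

**Proposition 3 (achievability).**

*(a) Let $d\ge2$ be an integer. Let $\sigma,U$ be binary random variables with $\Pr\{\sigma=1\}=\eta$, $\Pr\{U=1\}=w>0$ and $\Pr\{\sigma=1\mid U=1\}=\eta'>\max\{\eta,1/2\}$. Then*

$$
P\ge w(2\eta'-1)\ln d\cdot\min\Big\{\frac1d,\ \frac{R}{I(\sigma;U)}\Big\}.
$$

*(b) If $g(\eta N)<R$, then $P\ge g(N)-g((1-\eta)N)$.*

*(c) $P\ge\max\{S,\ln t\}$.*

*Proof.* We use the hashing theorem [17]. From many copies of a finite-dimensional state $\rho_{AB}$ with purifying system $E$, maximal entanglement can be distilled at any rate below $H(B)-H(AB)$. Only classical messages from $A$ to $B$ are needed, at any rate above $I(A;E)$.

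**Codebook:** For (a), apply Shannon's rate-distortion theorem [19] to the source $\sigma$ with distortion $1-U(2\sigma-1)$. For $\varepsilon>0$ and large $L$, it gives a map $\sigma^L\mapsto U^L$ with at most $e^{L(I(\sigma;U)+\varepsilon)}$ values such that

$$
\mathbb E\sum_{i=1}^LU_i(2\sigma_i-1)\ge L\big(w(2\eta'-1)-\varepsilon\big).\tag{1}
$$

**Encoding and Decoding:** Alice groups the modes into frames of length $d$. In each frame she sends one photon, whose position is maximally entangled with a $d$-level memory. Bob measures the photon number $\sigma_i$ of each frame without measuring the position. For each block of $L$ frames he reports $U^L$, using one long channel code for all the reports. Both parties discard the frames with $U_i=0$. As $\varepsilon\to0$, any number of frames per mode below $\min\{1/d,R/I(\sigma;U)\}$ can be handled in this way.

**Error and Privacy Analysis:** A retained frame contributes $\ln d$ to $H(B)-H(AB)$ if its photon arrived and $-\ln d$ otherwise. Since Bob holds the classical string $\sigma^L$, the value for a block is $\ln d$ times the left side of (1). Forward hashing distills that much entanglement per block. Measuring it gives a key that is asymptotically uniform and independent of Eve in trace distance. Alice uses the key as a one-time pad. This proves (a).

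Part (b) is reverse hashing [5] with its communication counted. A two-mode squeezed vacuum with mean photon number $N$ gives

$$
H(A)-H(AB)=g(N)-g((1-\eta)N),\qquad I(B;E)\le g(\eta N).
$$

Truncate the state in photon number, hash from Bob to Alice, and let the cutoff grow. The entropies converge because the energy is bounded.

For (c), a strongly secure wiretap code on the link supplies key at rate $S$ [19], and $\ln^+t$ is the unassisted quantum capacity [8]. ∎

For the converse, define

$$
\Phi(t,\varrho)=\min\Big\{\ln(1+t),\ \inf_{\tau,\gamma}\Big[\varrho\,\frac{\ln(2e/\gamma)}{\ln(1/\tau)}+\ln\frac{1+t}{1+\tau}+\frac{\gamma\tau(1-\tau)}{1-\gamma\tau}\Big]\Big\}.\tag{2}
$$

The infimum is over $0<\gamma\le1/2$ and $0<\tau<1$ with $\tau\le\min\{t,1/t\}$.

**Proposition 4 (converse).** *For every $0<\eta<1$ and every link,*

$$
P\le S+R+\Phi(t,R+S),\tag{3}
$$

$$
P\le S+\Phi(2t,R+S).\tag{4}
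$$

The idea is that Eve prepares an imitation of Bob's light and scores each message by how likely Bob's measurement would be to accept the imitation. Two lemmas will show that the true message cannot receive a low score.

In these lemmas $t>0$ is arbitrary. Let $V_t:A\to BE$ be the $n$-mode beam splitter isometry with ratio $t$. Define the dark modes and their total photon number by

$$
\hat c_j=\frac{\hat b_j-\sqrt t\,\hat e_j}{\sqrt{1+t}},\qquad \hat N=\sum_{j=1}^n\hat c_j^\dagger\hat c_j .
$$

Then $V_tV_t^\dagger=0^{\hat N}$, the projector onto $\hat N=0$.

**Lemma 5.** *For $-\min\{t,1/t\}\le u\le0$ there is a one-mode channel $\mathcal D_u$ such that every bounded $Q\ge0$ on $B$ satisfies*

$$
\pm(\sqrt Q\otimes I)\,u^{\hat N}(\sqrt Q\otimes I)\le\Big(\frac{1+t}{1-u}\Big)^n\,I\otimes(\mathcal D_u^{\otimes n})^\dagger(Q).
$$

*Proof.* Define $\nu$ by $1+\nu=(1+t)/(1-u)$. The assumption on $u$ gives $\nu\ge\max\{0,t-1\}$. Hence there is a channel $\mathcal D_u$ that sends $|\beta\rangle$ to the mixture of coherent states $|\sqrt t\beta+\zeta\rangle$, where $\zeta$ is circular Gaussian with $\mathbb E|\zeta|^2=\nu$. It is an attenuator or a quantum-limited amplifier, followed by additive noise.

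Let $\mathbb F$ exchange $B$ with the output of $\mathcal D_u^{\otimes n}$. For one mode,

$$
\langle\alpha,\beta|(\mathrm{id}\otimes\mathcal D_u^\dagger)(\mathbb F)|\alpha,\beta\rangle
=\mathbb E\,e^{-|\alpha-\sqrt t\beta-\zeta|^2}
=\frac{e^{-|\alpha-\sqrt t\beta|^2/(1+\nu)}}{1+\nu},
$$

while

$$
\langle\alpha,\beta|u^{\hat c^\dagger\hat c}|\alpha,\beta\rangle=e^{-(1-u)|\alpha-\sqrt t\beta|^2/(1+t)}.
$$

Coherent-state expectations determine a bounded operator, so on $n$ modes

$$
u^{\hat N}=(1+\nu)^n\big(\mathrm{id}\otimes(\mathcal D_u^{\otimes n})^\dagger\big)(\mathbb F).
$$

Moreover,

$$
\pm(\sqrt Q\otimes I)\mathbb F(\sqrt Q\otimes I)=\pm(I\otimes\sqrt Q)\mathbb F(I\otimes\sqrt Q)\le I\otimes Q .
$$

Applying the positive map $\mathrm{id}\otimes(\mathcal D_u^{\otimes n})^\dagger$ to this inequality proves the lemma. ∎

The prefactor in Lemma 5 is smallest when $u$ is most negative. We therefore reconstruct $0^{\hat N}$ from such values of $u$, by the Blaschke product method for recovering bounded analytic functions [21].

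**Lemma 6.** *Let $0<\tau<1$ and $0<\gamma\le1/2$, and let $\ell\ge1$ be an integer. There are $u_0,\dots,u_\ell\in[-\tau,0)$ and real numbers $a_0,\dots,a_\ell$ such that*

$$
\Big\|0^{\hat N}-\sum_ka_ku_k^{\hat N}\Big\|\le\tau^\ell,\qquad
\sum_k|a_k|\le\Big(\frac{2e}\gamma\Big)^\ell,\qquad
\frac{1+\tau}{1-u_k}\le1+\frac{\gamma\tau(1-\tau)}{1-\gamma\tau}.
$$

*Proof.* Put $s_k=\gamma\tau k/\ell$ and $u_k=(s_k-\tau)/(1-\tau s_k)$. The third claim follows from

$$
\frac{1+\tau}{1-u_k}=1+\frac{(1-\tau)s_k}{1-s_k}.
$$

Define

$$
\Theta(z)=\prod_{k=0}^\ell\frac{z-u_k}{1-u_kz},\qquad a_k=-\frac{\Theta(0)}{u_k\Theta'(u_k)} .
$$

For each integer $j\ge0$, the residue theorem gives

$$
0^j-\sum_ka_ku_k^j=\frac1{2\pi i}\oint_{|z|=1}\frac{z^j\,\Theta(0)}{z\,\Theta(z)}\,dz .
$$

Since $|\Theta|=1$ on the circle, the right side has modulus at most $|\Theta(0)|\le\tau^{\ell+1}$. This proves the first claim.

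By Möbius invariance,

$$
\frac{|u_k-u_i|}{1-u_ku_i}=\frac{|s_k-s_i|}{1-s_ks_i}\ge|s_k-s_i| .
$$

Thus $|\Theta'(u_k)|\ge(\gamma\tau/\ell)^\ell\,k!\,(\ell-k)!$. Also $|\Theta(0)/u_k|\le\tau^\ell$. Summing over $k$ gives $\sum_k|a_k|\le(2\ell/\gamma)^\ell/\ell!\le(2e/\gamma)^\ell$. ∎

For $\tau\le\min\{t,1/t\}$, the two lemmas combine to give

$$
(\sqrt Q\otimes I)V_tV_t^\dagger(\sqrt Q\otimes I)\le I\otimes\big(\mathcal W(Q)+\tau^\ell\|Q\|\big),\tag{5}
$$

where

$$
\mathcal W=\sum_k|a_k|\Big(\frac{1+t}{1-u_k}\Big)^n(\mathcal D_{u_k}^{\otimes n})^\dagger .
$$

The map $\mathcal W$ is a nonnegative combination of adjoints of memoryless channels, and it does not depend on $Q$. Its total weight $C$, defined by $\mathcal W(I)=CI$, satisfies

$$
\ln C\le\ell\ln\frac{2e}\gamma+n\ln\frac{1+t}{1+\tau}+n\,\frac{\gamma\tau(1-\tau)}{1-\gamma\tau}.\tag{6}
$$

Alternatively, Lemma 5 at $u=0$ gives (5) with no error term and $C=(1+t)^n$. The proof below applies to either choice, which accounts for the minimum in (2).

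*Proof of Proposition 4.* Fix a sequence of protocols with vanishing error probability and $I(M;\mathcal E)=o(n)$. Fix $\varepsilon>0$.

**Unrolling the Protocol:** Let $v$ be the string of forward public messages, and let $x,y,z$ be the strings on the link. Distributions on the link alphabets are extended to strings as products.

Run Alice's operations with her received symbols set to $y$. Let $\omega_{v,y,m}$ be the unnormalized state of her $n$ signal modes on the branch where the message is $m$ and she announces $v$. For each $y$ we have $\sum_{v,m}\operatorname{tr}\omega_{v,y,m}=1$. Likewise, for each $v$, Bob's operations define a POVM $\{Q_{v,x,\hat m}\}_{x,\hat m}$ on his $n$ modes.

Once the classical strings are fixed, the two parties interact only through the optical channel. Eve's unnormalized state on a branch is therefore

$$
T(y,z|x)\,\operatorname{tr}_B\big[(Q_{v,x,\hat m}\otimes I)V_t\,\omega_{v,y,m}V_t^\dagger\big].
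$$

The same local operations can be run over any other one-mode channel $\mathcal M$ and any other memoryless kernel $\tilde T$. Probabilities still sum to one, so

$$
\sum_{v,x,y,z,m,\hat m}\tilde T(y,z|x)\operatorname{tr}\big[Q_{v,x,\hat m}\,\mathcal M^{\otimes n}(\omega_{v,y,m})\big]=1.\tag{7}
$$

**Typical Feedback:** By the minimax theorem, there are single-letter distributions $q(z)$ and $q(y|z)$ such that, for every input letter $x$,

$$
\mathbb E\Big[\ln\frac{T(Z|x)}{q(Z)}\,\Big|\,x\Big]\le\frac R\kappa,\qquad
\mathbb E\Big[\ln\frac{T(Y|x,Z)}{q(Y|Z)}\,\Big|\,x\Big]\le\frac S\kappa .
$$

The first bound uses $I(X;Z)\le I(X;Y)$. The logarithms are bounded on outcomes of positive probability. However Bob chooses his inputs, Azuma's inequality then shows that the strings satisfy

$$
T(z|x)\le e^{n(R+\varepsilon)}q(z),\qquad T(y|x,z)\le e^{n(S+\varepsilon)}q(y|z)\tag{8}
$$

with probability tending to one.

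Let $\mathcal G$ be the event that (8) holds and Bob decodes correctly. Its probability $p$ tends to one. Write $F$ for Eve's classical record, with values $f=(v,z)$. Let $\rho_{f,m}$ be her unnormalized optical state on the event $\mathcal G\cap\{F=f,M=m\}$. Define

$$
\omega_{f,m}=\sum_yq(z)q(y|z)\,\omega_{v,y,m},\qquad
Q_{f,m}={\sum_x}'\,\frac{T(z|x)}{q(z)}\,Q_{v,x,m}.
$$

The primed sum is over those $x$ that satisfy the first condition in (8), and strings with $q(z)=0$ are omitted. Dropping the subscript $m$ will mean summing over it. Then

$$
\sum_f\operatorname{tr}\omega_f=1,\qquad\|Q_f\|\le e^{n(R+\varepsilon)},\tag{9}
$$

$$
\rho_{f,m}\le e^{n(S+\varepsilon)}\operatorname{tr}_B\big[(Q_{f,m}\otimes I)V_t\,\omega_{f,m}V_t^\dagger\big].\tag{10}
$$

Taking $\tilde T(y,z|x)=T(z|x)q(y|z)$ in (7) also gives, for every one-mode channel $\mathcal M$,

$$
\sum_f\operatorname{tr}\big[Q_f\,\mathcal M^{\otimes n}(\omega_f)\big]\le1.\tag{11}
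$$

**Eve's Scores:** We treat the two bounds together.

- For (3), put $E_1=E$, let $E_2$ be trivial, and set $t'=t$.
- For (4), let Eve split each mode on a balanced beam splitter into $E_1$ and $E_2$, and set $t'=2t$.

We keep the name $\rho_{f,m}$ for her state on $E_1E_2$. In both cases the overall isometry can be realized by first splitting $E_2$ off Alice's signal and then applying $V_{t'}$ to produce $BE_1$. Let $\mathcal T^{\otimes n}$ be the channel from $A$ to $E_2$.

Use (5) with ratio $t'$, any admissible $\tau$ and $\gamma$, and

$$
\ell=\Big\lceil\frac{n(R+S+3\varepsilon)}{\ln(1/\tau)}\Big\rceil .
$$

Put $W_{f,m}=\mathcal W(Q_{f,m})$ and $\xi=e^{-n(S+2\varepsilon)}$. By (9), $\tau^\ell\|Q_{f,m}\|\le\xi$.

Set $J=(\sqrt{Q_{f,m}}\otimes I)V_{t'}$. Inequality (5) gives $JJ^\dagger\le I\otimes(W_{f,m}+\xi)$, which is equivalent to

$$
J^\dagger\big(I\otimes(W_{f,m}+\xi)^{-1}\big)J\le I .
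$$

Together with (10), this shows that for every bounded $G\ge0$ on $E_2$,

$$
\operatorname{tr}\big[\rho_{f,m}\big((W_{f,m}+\xi)^{-1}\otimes G\big)\big]\le e^{n(S+\varepsilon)}\operatorname{tr}\big[G\,\mathcal T^{\otimes n}(\omega_{f,m})\big].\tag{12}
$$

Write $\langle O_{f,m}\rangle=p^{-1}\sum_{f,m}\operatorname{tr}[\rho_{f,m}O_{f,m}]$ for expectation conditioned on $\mathcal G$. An operator written without a tensor factor acts on $E_1$. Taking $G=I$ in (12) gives

$$
\big\langle(W_{f,m}+\xi)^{-1}\big\rangle\le e^{n(S+\varepsilon)}/p.\tag{13}
$$

Let $\Lambda_{f,m}$ be the spectral projector of $W_{f,m}$ for $[0,\xi]$. Since $\Lambda_{f,m}\le2\xi(W_{f,m}+\xi)^{-1}$, we obtain $\langle\Lambda_{f,m}\rangle\le2e^{-n\varepsilon}/p\to0$.

**Privacy Analysis:** Consider any state $\sum_m|m\rangle\langle m|\otimes\rho_m$ on $ME_1$, and bounded positive operators $O_m$ with bounded inverses. With $O=\sum_mO_m$,

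$$
H(M|E_1)\le\sum_m\operatorname{tr}\big[\rho_m(\ln O-\ln O_m)\big].\tag{14}
$$

In finite dimensions, this is the data processing inequality $D(\bigoplus_m\rho_m\|\bigoplus_mO_m)\ge D(\sum_m\rho_m\|O)$.

In infinite dimensions, replace the part of $E_1$ above a photon number cutoff by a flag. This cannot decrease $H(M|E_1)$. Apply the finite-dimensional inequality to the compressions of the $O_m$, extended by $1$ on the flag. As the cutoff grows, the flag's probability vanishes. The logarithms converge strongly because the spectra stay in a compact subset of $(0,\infty)$. This gives (14).

Apply (14) for each $f$ with $O_m=W_{f,m}+\xi/K$. Functional calculus gives

$$
\ln(W_{f,m}+\xi/K)\ge\ln(W_{f,m}+\xi)-\ln2-\Lambda_{f,m}\ln K .
$$

Hence

$$
H(M|E_1F,\mathcal G)\le\Gamma+\ln2+o(1)\ln K,\qquad
\Gamma=\big\langle\ln(W_f+\xi)-\ln(W_{f,m}+\xi)\big\rangle .
$$

Revealing whether $\mathcal G$ occurred lowers the conditional entropy of $M$ by at most $\ln2$. Therefore

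$$
\ln K-o(n)=H(M|\mathcal E)\le H(M|E_1F,\mathcal G)+(1-p)\ln K+\ln2 ,
$$

and so

$$
(1-o(1))\ln K\le\Gamma+o(n).\tag{15}
$$

**Normalization:** For (3), use $\|W_f\|\le Ce^{n(R+\varepsilon)}$, Jensen's inequality and (13). They give

$$
\Gamma\le\ln\big(Ce^{n(R+\varepsilon)}+1\big)+n(S+\varepsilon)-\ln p.\tag{16}
$$

For (4), observe that each $\rho_{f,m}$ has the same marginal on $E_1$ and on $E_2$. We may thus evaluate $\ln(W_f+\xi)$ on $E_2$, where it commutes with the score of the true message on $E_1$. Jensen's inequality and (12) now give

$$
\begin{aligned}
\Gamma&=\Big\langle\ln\big[(W_{f,m}+\xi)^{-1}\otimes(W_f+\xi)\big]\Big\rangle\\
&\le\ln\Big(\frac{e^{n(S+\varepsilon)}}p\sum_f\operatorname{tr}\big[(W_f+\xi)\,\mathcal T^{\otimes n}(\omega_f)\big]\Big)\\
&\le\ln(C+1)+n(S+\varepsilon)-\ln p .
\end{aligned}\tag{17}
$$

The last step applies (11) to each channel $\mathcal M=\mathcal D_{u_k}\circ\mathcal T$, and uses (9) and $\xi\le1$. Unlike (16), this bound has no factor $e^{nR}$.

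Insert (16) or (17) into (15), and bound $\ln C$ by (6) with ratio $t'$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (3) and (4). ∎

## III. Discussion

Feedback and loss jointly limit private communication, and transmitter power cannot make up for a weak feedback link. At high loss, any scheme with public feedback that achieves a fixed fraction of the repeaterless limit spends $\Omega(\ln(1/\eta))$ feedback nats per secret nat. In a photon-counting protocol this is the cost of announcing the arrival times. Theorem 1 shows that no encoding, collective measurement or interactive reconciliation avoids it.

### A. Extensions

For public links, both theorems also hold for secret-key agreement and for entanglement distribution. Our protocols produce maximally entangled states, such states yield keys, and a key carries a private message at the same rate.

We have not determined $P$ exactly. In the setting of Theorem 2(a), we do not know whether $\lambda\ln(1+1/\lambda)$ is the true limit of $P/\eta$. Nor do we know whether some finite $\lambda$ already gives $P/\eta\to1$. For $\eta>1/2$, Theorem 1 determines the order of $P$, but not the order of the gain over the unassisted rate $\ln t$.

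### B. Non-Gaussian Channels

The converse places no restriction on local operations. It therefore applies to any channel consisting of pure loss with arbitrary processing before and after, provided that Eve holds at least the lost light. This includes classical additive noise of any distribution at the receiver. It also includes the thermal-loss channel when Eve holds the full complementary output. We make no matching achievability claim for these channels.

### C. Communication Model

The model of [1] has no forward public channel. Our upper bounds remain valid without one. So do the lower bounds, since the energy is unconstrained. Each of our protocols sends only $O(n)$ public forward bits, and these fit into $\varepsilon n$ extra modes of sufficiently bright laser light. Eve's share of that light depends only on the public message. When the forward public channel is available and $\eta\le1/2$, the lower bound in Theorem 1 needs at most $1/3$ photon per mode.

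Finally, (4) gives

$$
P\le S+\ln\frac{1+\eta}{1-\eta},
$$

which reduces to the bound of [2] when $S=0$. Since also $P\ge S$, the capacity at fixed loss diverges along a family of links exactly when their secrecy capacity does. The loss unlimited rate of [1] corresponds to this limit.

## Appendix: Evaluation of the Bounds

For $\eta\le1/2$ write $\Delta=1-2\eta$, so that $\delta=2\operatorname{artanh}\Delta\ge2\Delta$. We use three elementary facts:

- $R+S\le2R$.
- The last term in (2) is at most $2\gamma\tau(1-\tau)$.
- The binary relative entropy satisfies $D(a\|\eta)\le(a-\eta)^2/(\eta(1-\eta))$.

### Proof of Theorem 1 for $R\le R_0$

Let $r=R_0/R\ge1$.

**Lower Bound:** In Proposition 3(a) take $\eta'=1-\eta$ and $w=\theta\eta$, where $0<\theta\le1$. Such a pair $(\sigma,U)$ exists because $w\eta'\le\eta$. Since $D(1-\eta\|\eta)=\Delta\delta$,

$$
I(\sigma;U)\le w\Delta\delta+\frac{w^2\Delta^2}{(1-w)\eta(1-\eta)}\le w\Delta\delta+4\theta w\Delta^2\le\theta(1+2\theta)R_0 .
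$$

Consequently,

$$
P\ge\frac{R\ln d}{(1+2\theta)\delta}\qquad\text{for integers }2\le d\le\theta(1+2\theta)r.\tag{18}
$$

The choice $\theta=1$ and $d=\lfloor3r\rfloor\ge2r$ gives $P\ge\Psi/3$.

**Upper Bound:** Take $\gamma=1/(2r)$, and note that $t(1-t)=\eta\Delta/(1-\eta)^2\le4R_0/\delta$. Bound (3) with $\tau=t$ gives

$$
P-S\le\frac{R+S}\delta\ln(4er)+(4+\delta)\frac R\delta.\tag{19}
$$

For $\eta\le1/4$, bound (4) with $\tau=2t$ gives

$$
P-S\le\frac{R+S}{\delta-\ln2}\ln(4er)+\frac{8R}\delta.\tag{20}
$$

We have $\ln(4er)\le3.45\ln(2r)$. If $\eta\ge1/4$, then $\delta\le\ln3$, and the right side of (19) is at most $15\Psi$. If $\eta\le1/4$, then $\delta/(\delta-\ln2)\le2.71$, and the right side of (20) is at most $31\Psi$.

### Proof of Theorem 1 for $R>R_0$

**The Case $\eta\le1/4$:** Here $R_0\ge\eta^2$, so $\Psi=\eta$. The protocol for feedback rate $R_0$ gives $P\ge\eta\Delta(\ln2)/3\ge\eta/9$. Bound (4) gives $P-S\le\ln(1+2t)\le8\eta/3$.

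**Lower Bound for $\eta>1/4$:** Put $a=\min\{1/2,\sqrt R\}$. Suppose first that $\eta\le1/2$. Then $R>R_0\ge\Delta^2/2$, so $\Delta/2\le a$. Take $\eta'=1/2+a$, $w=1/4$ and $d=8$. We have $w\eta'\le\eta$ and

$$
I(\sigma;U)\le\frac{w(\eta'-\eta)^2}{(1-w)\eta(1-\eta)}\le\frac{64}9a^2\le8R .
$$

Proposition 3(a) gives $P\ge a(\ln8)/16\ge a/8\ge\Psi/8$.

If $\eta>1/2$, Bob can attenuate to transmissivity $1/2$ and run the same protocol. Thus $P\ge a/8\ge\min\{\eta,\sqrt R\}/16$. Combined with $P\ge\ln t$, this gives $\Psi\le17P$.

**Upper Bound for $\eta>1/4$:** If $R\ge1/16$, then (4) gives

$$
P-S\le\ln(1+2t)\le\ln^+t+\ln3\le5\Psi .
$$

If $R<1/16$, then $\Psi=\ln^+t+\sqrt R$. Use (3) with $\gamma=1/2$ and $\tau=e^{-\sqrt R}\min\{t,1/t\}$. The three terms in the bracket of (2) are at most

$$
2\sqrt R\ln(4e),\qquad\ln^+t+\sqrt R,\qquad|\ln t|+\sqrt R,
$$

respectively. For $1/4<\eta<1/2$ we have $\delta\le2.2\Delta$. Hence $\delta^2\le8.8R_0$, and $|\ln t|=\delta\le3\sqrt R$. For every $\eta>1/4$ it follows that $P-S\le2\ln^+t+11\sqrt R\le11\Psi$. ∎

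### Proof of Theorem 2

(a) Fix $0<N<\lambda$. As $\eta\to0$ we have $g(\eta N)\sim N\eta\ln(1/\eta)$, which is eventually less than $R$. Proposition 3(b) and the concavity of $g$ give

$$
P\ge\eta Ng'(N)=\eta N\ln(1+1/N).
$$

Letting $N\uparrow\lambda$ proves the lower bound.

For $\lambda\le1/5$, use (4) with $\tau=2t$ and $\gamma=\lambda/2$. This gives

$$
P\le(1+o(1))\,\eta\,\big[\lambda\ln(4e/\lambda)+\lambda\big].
$$

For $\lambda>1/5$, use the bound $P\le-\ln(1-\eta)$, which holds even with unlimited two-way public communication [3], [4].

The ratio of the upper expression to the lower one is at most $1+\ln(4e^2)/\ln6<3$ in the first case and at most $5/\ln6<3$ in the second. Its limits as $\lambda\to0$ and $\lambda\to\infty$ are immediate.

(b) In (18) take $\theta=1/\ln r$ and $d=\lfloor r/\ln r\rfloor$. This gives

$$
P\ge\frac R\delta\big(\ln r-\ln\ln r-O(1)\big).
$$

For the upper bound set $S=0$. Use (19) when $\delta\le\max\{\ln3,\sqrt{\ln r}\}$, and (20) otherwise. In either case

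$$
P\le\frac R\delta\big(\ln r+O(\sqrt{\ln r})\big),
$$

with an absolute implied constant. ∎
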